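# Lossless Random Projections for Kernel Regression: Sharp Projection Dimensions in Le Cam Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods with random projections see the training sample only through $m$ projected normal equations. Existing theory tells how large $m$ must be for a given procedure to keep its optimal rate. We determine how large it must be for the projection to lose no statistical information, in the sense that a full sample can be regenerated from it with vanishing total variation error. Let $s$ and $\beta$ be the smoothness and capacity indices, and let $d_n=n^{1/(s\beta+1)}$ be the effective dimension. Suppose that the noise is Gaussian and that $s$ exceeds the embedding index. Then a Gaussian sketch is lossless if and only if $m\gg d_n^{1+1/(\beta\min\{s,4\})}$. It preserves all posterior distributions if and only if $m\gg d_n^{1+1/(\beta\min\{s,2\})}$. Leverage-based Nyström sub-sampling attains both thresholds up to one logarithm. For $s\le4$, a matching lower bound holds for a general class of nonlinear and label-dependent compressions. The upper bounds rest on a rotation that squares the projection error.

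## 1. Introduction

Kernel methods estimate a regression function in a reproducing kernel Hilbert space (RKHS) from $n$ noisy observations. Ridge regression, gradient methods and other spectral algorithms attain minimax rates (Blanchard and Mücke, 2018; Fischer and Steinwart, 2020), but they work with an $n\times n$ matrix.

Random projections restrict these algorithms to a random subspace of dimension $m\ll n$. Whatever the spectral filter, the estimator then depends on the data only through the projected normal equations. For Nyström sub-sampling, these consist of $m$ landmarks, an $m\times m$ matrix and a vector of length $m$. The hope behind the method is that this reduction discards nothing of statistical value.

So far, this hope has been checked one task at a time. Rudi et al. (2015), Alaoui and Mahoney (2015) and Yang et al. (2017) treated prediction. Lin and Cevher (2020) and Wang and Wang (2026) treated estimation in Sobolev norms of index $\gamma$. Up to logarithms, they require $m\gtrsim d_n=n^{1/(s\beta+1)}$ for $s\le2$, and $m\gtrsim d_n^{(s-\gamma)/(2-\gamma)}$ for $s>2$. Liu et al. (2019) studied testing, and Burt et al. (2020) studied sparse approximations of a Gaussian process posterior. Wang and Wang (2026), our starting point, close by asking for a general information-theoretic lower bound on $m$.

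Le Cam's (1964) deficiency measures the loss over all tasks at once. Approximately sufficient statistics of minimal size are known for parametric families (Hayashi and Tan, 2018), and nonparametric regression has been compared with white noise (Brown et al., 2002; Reiß, 2008). We are not aware of a corresponding theory for random projections. This paper provides one, with the following contributions.

**Sharp projection dimensions.** For $p>0$, define
$$m_p=d_n^{\,1+\frac{1}{\beta(s\wedge p)}},\qquad\text{so that } m_p=n^{1/(s\beta)}\text{ when } s\le p. \tag{1}$$
A Gaussian sketch is asymptotically lossless exactly when $m\gg m_4$, and it preserves every posterior exactly when $m\gg m_2$ (Corollary 1). Theorem 4 also gives the order of both losses. For $s>2$ the two thresholds differ by a power of $n$. For large $s$, both lie far below the dimension required in the estimation bounds above.

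**A lower bound for general compression.** No summary made of arbitrary bits and of linear measurements selected by those bits is lossless unless its size is much larger than $n^{1/(s\beta)}$ (Theorem 1). A Gaussian sketch is therefore optimal in this class if and only if $s\le4$. With $q$ multiplications by the kernel matrix, it is optimal if and only if $s\le4q$.

**Regeneration by rotation.** The usual bound on a deficiency is $\sqrt n$ times an approximation error, as in Reiß (2008, Theorem 2.4). Combined with known projection bounds, it suggests $m\gg n^{1/(\beta(s\wedge2))}$, which is sharp only for $s\le2$. We fill the missing directions with fresh noise and then rotate. The rotation leaves the noise distribution unchanged and squares the projection error (Lemma 1). When the input distribution is known, the inputs can be regenerated as well (Theorem 3).

**Notations.** We write $a\lesssim b$ if $a\le Cb$, $a\asymp b$ if also $b\lesssim a$, and $a\ll b$ if $a/b\to0$. Constants $c,C$ depend only on the constants in the assumptions and in the definition of the projection method. Throughout, $n$ is sufficiently large. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the semidefinite order is $\preceq$, and $\mathrm{TV}$ is total variation distance.

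## 2. Preliminaries

Let $\mathcal X$ be a standard Borel space. We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the inputs are i.i.d. with law $\rho_{\mathcal X}$. Write $\mathbf y=n^{-1/2}(y_i)_{i\le n}$ and $\mathbf f=n^{-1/2}(f(x_i))_{i\le n}$.

### 2.1 RKHS and Operators

Let $K$ be a measurable kernel with $K(x,x)\le\kappa^2$. We assume that its RKHS $\mathcal H$ is separable and embeds injectively in $L^2_{\rho_{\mathcal X}}$, whose norm is $\|\cdot\|_\rho$. The integral operator $L_K$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $e_j$. The functions $\mu_j^{1/2}e_j$ form an orthonormal basis of $\mathcal H$. With $K_x=K(x,\cdot)$, define
$$C_K=\mathbb E[K_x\otimes K_x],\quad S_nh=n^{-1/2}(h(x_i))_{i\le n},\quad C_n=S_n^*S_n,\quad \mathbf K=S_nS_n^*.$$
The eigenvalues of $\mathbf K$ are $\hat\mu_1\ge\hat\mu_2\ge\cdots$. The effective dimensions $\mathcal N(\lambda)$ and $\mathcal N_\infty(\lambda)$ are the mean and the essential supremum of $\langle K_x,(C_K+\lambda)^{-1}K_x\rangle_{\mathcal H}$. The parameter set is the source ball
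$$\Omega=\{L_K^{s/2}g:\|g\|_\rho\le R\}.$$

### 2.2 Two Measures of Information Loss

Let $\omega$ collect the inputs and any auxiliary randomness drawn independently of the sample. A *statistic* $T$ is a function of $(\omega,\mathbf y)$. A *decoder* is a randomized map, not depending on $f$, that turns $T$ into a synthetic sample of size $n$.

**Definition 1.** The *deficiency* and the *posterior loss* of $T$ are
$$\delta(T)=\inf_{\text{decoders}}\ \sup_{f\in\Omega}\mathrm{TV}\big(\text{law of the synthetic sample},\ \text{law of the sample}\big),$$
$$\eta(T)=\sup_{\pi}\ \mathbb E\,\mathrm{TV}\big(\pi(\cdot\mid\omega,\mathbf y),\ \pi(\cdot\mid T)\big).$$
Here $\pi$ ranges over priors on $\Omega$, and $f\sim\pi$ in the expectation. We call $T$ *lossless* if $\delta(T)\to0$.

Any estimator, test or confidence set can be run on the synthetic sample. With a near-optimal decoder, its distribution changes by essentially at most $\delta(T)$, uniformly in $f$. The quantity $\eta$ is a Bayesian form of the insufficiency of Le Cam (1974).

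## 3. Random Projections and Regeneration

Given a finite-rank orthogonal projection $P=P(\omega)$ on $\mathcal H$ and a filter $g_\lambda$, the projected spectral algorithm is $Pg_\lambda(PC_nP)PS_n^*\mathbf y$. It is a function of the *projected normal equations*
$$Z_P=(P,\ PC_nP,\ PS_n^*\mathbf y).$$
For an orthogonal projection $\Pi=\Pi(\omega)$ on $\mathbb R^n$, we also consider the *label sketch*
$$T_\Pi=(\omega,\ \Pi\mathbf y),$$
which keeps the inputs. To $P$ we associate the projection $\Pi$ onto $\operatorname{Ran}(S_nP)$. Then $PS_n^*=PS_n^*\Pi$, so $Z_P$ is a function of $T_\Pi$. The projection error is $\mathcal A_P=\|S_n(I-P)\|$.

### 3.1 Randomized Sketches

Let $\mathbf G\in\mathbb R^{m\times n}$, $m\le n$, have i.i.d. standard Gaussian entries. The Gaussian sketch takes $\operatorname{Ran}P=\operatorname{Ran}(S_n^*\mathbf G^\top)$, so that $\operatorname{Ran}\Pi=\operatorname{Ran}(\mathbf K\mathbf G^\top)$. For a fixed integer $q\ge1$, the *$q$-step Gaussian sketch* takes $\operatorname{Ran}\Pi=\operatorname{Ran}(\mathbf K^q\mathbf G^\top)$.

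### 3.2 Nyström Sub-sampling

Here $P$ projects onto the span of the functions $K_x$ at $m$ landmarks. *Plain Nyström* draws the landmarks uniformly without replacement from the inputs. *Approximate leverage score (ALS) Nyström* at level $\lambda$ draws them independently. Its sampling probabilities are within a constant factor of $l_i/\sum_jl_j$, where $l_i=(\mathbf K(\mathbf K+\lambda)^{-1})_{ii}$.

### 3.3 Regeneration by Rotation

**Lemma 1.** *Let $H\succeq0$ be a matrix and $\Pi$ an orthogonal projection. Take a polar decomposition $\Pi H=U^\top(H\Pi H)^{1/2}$ with $U$ orthogonal. Then*
$$\|(I-U\Pi)H\|\le\|(I-\Pi)H^{1/2}\|^2.$$

Apply the lemma with $H=\mathbf K^{2q}$, draw a fresh copy $\boldsymbol\varepsilon'$ of the noise vector $\mathbf y-\mathbf f$, and set
$$\tilde{\mathbf y}=U\big(\Pi\mathbf y+(I-\Pi)\boldsymbol\varepsilon'\big). \tag{2}$$
For Gaussian noise, $\tilde{\mathbf y}$ has exactly the right covariance, and its mean is $U\Pi\mathbf f$. If $\Pi$ has error $\lambda$ on $\mathbf K$, then $U\Pi$ has error at most $\lambda^2$ on $\mathbf K^2$.

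## 4. Main Results

**Assumption 1 (Noise condition).** The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$, independent of $\omega$, and $\sigma>0$ is known.

**Assumption 2 (Eigenvalue decay condition).** $\mu_j\asymp j^{-\beta}$ for some $\beta>1$.

**Assumption 3 (Source condition).** $f\in\Omega$ for some $s,R>0$.

**Assumption 4 (Maximal capacity condition).** $\mathcal N_\infty(\lambda)\le A^2\lambda^{-\alpha}$ for all $\lambda>0$ and some $\alpha\in[1/\beta,1]$.

Assumption 4 follows from the embedding condition of order $\alpha$ (Fischer and Steinwart, 2020), and it always holds with $\alpha=1$. We do not assume that $f$ is bounded. Put $\lambda_n=d_n^{-\beta}$ and $\bar m=(n/\log^2n)^{1/(\alpha\beta)}$, and define
$$\mathcal E_p(\lambda)=\sqrt{d_n}\Big(\frac{\lambda}{\lambda_n}\Big)^{\frac{s\wedge p}2},\qquad r_p(m)=1\wedge\mathcal E_p(m^{-\beta})=1\wedge\Big(\frac{m_p}{m}\Big)^{\frac{\beta(s\wedge p)}2}.$$
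We will use the identity $d_n=n\lambda_n^s$ and the inequality $m_p^\beta\le n^{1/(s\wedge p)}$.

### 4.1 Lower Bound for General Compression

**Definition 2.** A *summary of size $m$* is a statistic $T=(\omega,\iota,\Pi_\iota\mathbf y)$. Here $\iota\in\{1,\dots,2^b\}$ is any function of $(\omega,\mathbf y)$, each $\Pi_i=\Pi_i(\omega)$ is an orthogonal projection of rank at most $k$, and $b+k\le m$.

This class contains all label-independent linear sketches and all $m$-bit encodings. It also contains any supervised selection of $k$ landmarks among the inputs, with $b=\lceil k\log_2n\rceil$.

**Theorem 1.** *Under Assumptions 1–4, every summary of size $m$, with $1\le m\le\bar m$, satisfies*
$$\min\{\delta(T),\eta(T)\}\gtrsim1\wedge\sqrt n\,m^{-s\beta/2}.$$

For $s>\alpha$, a lossless summary therefore needs $m\gg n^{1/(s\beta)}$. In particular, a dimension proportional to $d_n$ is never enough.

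### 4.2 Information Loss for General Random Projections

The next two theorems need no embedding condition.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $\Pi=\Pi(\omega)$, $q\ge1$ and $0<\lambda\le\lambda_n$, with $\lambda\ge1/n$ if $s>1$. Put $\zeta=\mathbb P(\|(I-\Pi)\mathbf K^q\|>\lambda^q)$. Then*
$$\delta(T_\Pi)\lesssim\zeta+\mathcal E_{4q}(\lambda)+\mathbf 1_{s>2}\sqrt\lambda,\qquad \eta(T_\Pi)\lesssim\zeta+\mathcal E_{2q}(\lambda)+\mathbf 1_{s>2}\sqrt\lambda.$$
*The decoder does not use $\rho_{\mathcal X}$. For $s\le4q$ it is (2), which does not use $s$, $\beta$ or $R$ either.*

If the decoder may use $\rho_{\mathcal X}$, the projected normal equations alone suffice.

**Theorem 3.** *Suppose Assumptions 1–3 hold. Let $P=P(\omega)$ and $0<\lambda\le\lambda_n/2$, with $\lambda\ge(\log^2n)/n$ if $s>1$. Put $\zeta=\mathbb P(\mathcal A_P^2>\lambda)$. Then*
$$\delta(Z_P)\lesssim\zeta+\mathcal E_4(\lambda)+\mathbf 1_{s>2}\sqrt{\lambda\log n},\qquad \eta(Z_P)\lesssim\zeta+\mathcal E_2(\lambda)+\mathbf 1_{s>2}\sqrt{\lambda\log n}.$$

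Thus any bound on the projection error gives a guarantee for every statistical task.

### 4.3 Information Loss for Specific Random Projections

**Theorem 4.** *Suppose Assumptions 1–4 hold, and take $\alpha=1$ if $s>1$. For the $q$-step Gaussian sketch with $1\le m\le\bar m$,*
$$r_{4q}(m)\lesssim\delta(T_\Pi)\lesssim r_{4q}(m)+\mathbf 1_{s>2}\,m^{-\beta/2},$$
$$r_{2q}(m)\lesssim\eta(T_\Pi)\lesssim r_{2q}(m)+\mathbf 1_{s>2}\,m^{-\beta/2}.$$

The lower bounds hold for each kernel and input distribution satisfying the assumptions. For $s\le2$ the two sides always match. For $s>2$ they match while $m\le m_p^{u/(u-1)}$, where $u=s\wedge p$ and $p$ is $4q$ or $2q$. This range extends polynomially beyond the threshold $m_p$.

**Corollary 1.** *Suppose Assumptions 1–4 hold with $s>\alpha$, and let $m=m(n)\le n$.*

*(1) For the $q$-step Gaussian sketch,*
$$\delta(T_\Pi)\to0\iff m\gg m_{4q},\qquad \eta(T_\Pi)\to0\iff m\gg m_{2q}.$$
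*For $q=1$, the same equivalences hold for $Z_P$.*

*(2) Let $p\in\{2,4\}$ and suppose that*
$$m\gg\begin{cases}m_p\log n&\text{for ALS Nyström at a level }(m/\log n)^{-\beta}\ll\lambda\ll m_p^{-\beta},\\ m_p^{\alpha\beta}\log n&\text{for plain Nyström.}\end{cases}$$
*Then $\delta(Z_P)\to0$ if $p=4$, and $\eta(Z_P)\to0$ if $p=2$.*

**Remark 1.** The two thresholds have a geometric explanation. About $d_n$ directions carry a signal comparable to the noise, and they make an angle $\theta\approx(d_n/m)^\beta$ with the sketch. In each direction, the posterior mean moves by $\theta$ standard deviations, while the Fisher information falls only by a fraction $\theta^2$. The total effects are $\sqrt{d_n}\,\theta$ and $\sqrt{d_n}\,\theta^2$. For $m_4\ll m\lesssim m_2$, Corollary 1 shows that all Bayes risks with loss in $[0,1]$ are preserved, although some posteriors are not.

**Remark 2.** Every high-probability bound for a full-data estimator transfers to a lossless sketch. In particular, the optimal Sobolev rates can be recovered from a Gaussian sketch with $m\gg m_4$. For $s\ge4$ we have $m_4\le d_n^{5/4}$, whereas the exponent in the requirement $d_n^{(s-\gamma)/(2-\gamma)}$ of Wang and Wang (2026) is unbounded in $s$. This comparison concerns information. The regenerated estimator need not lie in $\operatorname{Ran}P$, and we claim no computational saving for it.

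## 5. Examples

The following examples give lower bounds for Nyström sub-sampling. The first uses the kernel from the simulations of Wang and Wang (2026).

**Proposition 1.** *Let $K(x,x')=x\wedge x'$ with uniform inputs on $[0,1]$, so that $\beta=2$ and $\alpha=1/2$. Under Assumptions 1 and 3, every label-independent choice of $m\le n/\log^2n$ landmarks satisfies $\delta(T_\Pi)\gtrsim r_4(m)$ and $\eta(T_\Pi)\gtrsim r_2(m)$.*

For this kernel, both Nyström methods in Corollary 1 are therefore within one logarithm of the best label-independent landmarks. Table 1 lists the dimensions.

*Table 1. Projection dimensions for $\beta=2$, omitting logarithms.*

| $s$ | Effective dimension $d_n$ | Lossless, $m_4$ | All posteriors, $m_2$ | Sufficient for the $L^2$ rate in Wang and Wang (2026) |
|---|---|---|---|---|
| 1 | $n^{1/3}$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/3}$ |
| 2 | $n^{1/5}$ | $n^{1/4}$ | $n^{1/4}$ | $n^{1/5}$ |
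| 4 | $n^{1/9}$ | $n^{1/8}$ | $n^{5/36}$ | $n^{2/9}$ |
| 8 | $n^{1/17}$ | $n^{9/136}$ | $n^{5/68}$ | $n^{4/17}$ |

**Proposition 2.** *For every $\alpha\in(1/\beta,1]$, there are a kernel and an input distribution satisfying Assumptions 2 and 4 with the following property. Under Assumptions 1 and 3, plain Nyström with $m\le n/2$ has*
$$\min\{\delta(T_\Pi),\eta(T_\Pi)\}\gtrsim1\wedge\sqrt n\,m^{-s/(2\alpha)}.$$

Hence the exponent $\alpha\beta$ in Corollary 1 cannot be improved when $s\le p$.

## 6. Conclusion

We have determined when a Gaussian sketch retains all the information in a kernel regression sample, and when it retains all posteriors. Both thresholds exceed the effective dimension polynomially, and their formulas change at smoothness four and two, respectively.

Several questions remain. Our analysis assumes Gaussian noise with known variance. The Nyström thresholds are determined only up to a logarithm, and the plain Nyström exponent is not shown to be sharp when both $s>p$ and $\alpha>1/\beta$. Finally, the decoder in Theorem 3 samples from a conditional law, and we do not know an efficient implementation.

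## Supplementary Material

### I. Auxiliary Results

We use five standard facts.

**(F1)** $\mathrm{TV}(N(a,\Sigma),N(b,I))\le\|a-b\|+C\|\Sigma-I\|_F$. This follows from Pinsker's inequality when $\|\Sigma-I\|_F\le1/2$, and is trivial otherwise.

**(F2)** Let $w_1,\dots,w_k$ be i.i.d. in a separable Hilbert space, with second moment operator $\Sigma$ and empirical second moment $\hat\Sigma$. Suppose $\|(\Sigma+\lambda)^{-1/2}w_i\|^2\le b$ almost surely, where $b\ge1$. For $0<u\le1/2$,
$$\mathbb P\big(\|(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\|>u\big)\le Cb\,e^{-cku^2/b}.$$
This is the Bernstein inequality with intrinsic dimension (Tropp, 2015, Chapter 7; Minsker, 2017).

**(F3)** Let $M$ be an $n\times n$ matrix with singular values $\sigma_j$. Let $8\le m\le n$, let $k=\lfloor m/2\rfloor$, and let $\Pi$ project onto $\operatorname{Ran}(M\mathbf G^\top)$. With probability at least $1-Ce^{-m/2}$,
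$$\|(I-\Pi)M\|^2\le C\Big(\sigma_{k+1}^2+m^{-1}\sum_{j>k}\sigma_j^2\Big)$$
(Halko et al., 2011, Corollary 10.9).

**(F4)** A standard Gaussian $m\times k$ matrix has norm at most $\sqrt k+2\sqrt m$. If $k\ge m$, its $m$-th singular value is at least $\sqrt k-2\sqrt m$. Each statement fails with probability at most $e^{-m/2}$ (Davidson and Szarek, 2001).

**(F5)** If $M\succeq0$ and $g$ is standard Gaussian, then $\mathbb P(g^\top Mg\ge\frac12\operatorname{Tr}M)\ge1/12$, by the Paley–Zygmund inequality.

**Empirical eigenvalues.** Put $t_k=k^{-1}\sum_{j>k/4}\hat\mu_j$. Ky Fan's principle and monotonicity of the eigenvalues give
$$kt_k\le\frac1n\sum_{i=1}^n\sum_{j>k/4}\mu_je_j^2(x_i),\qquad \mathbb Et_k\lesssim k^{-\beta},\qquad \hat\mu_{\lfloor k/2\rfloor+1}\le4t_k. \tag{3}$$
Let $\varphi_j=S_ne_j$, $\Phi_J=(\varphi_1,\dots,\varphi_J)$ and $W_J=\Phi_J^\top\Phi_J$. We have $\sum_{j\le J}e_j^2\le2\mathcal N_\infty(\mu_J)$. Under Assumption 4, (F2) with $\Sigma=I$ and $\lambda=0$ therefore shows that, for $J\lesssim\bar m$, with probability $1-o(1)$,
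$$\tfrac12I\preceq W_J\preceq\tfrac32I\qquad\text{and}\qquad\hat\mu_J\ge\mu_J/2. \tag{4}$$
The last inequality follows from $\mathbf K\succeq\mu_J\Phi_J\Phi_J^\top$.

**Lemma 2.**

*(a) Fix a prior on $\Omega$ and a gain function with values in $[0,1]$. The optimal expected gains from the sample and from $T$ differ by at most $\min\{\delta(T),\eta(T)\}$.*

*(b) If $T'$ is a function of $T$, then $\delta(T)\le\delta(T')$ and $\eta(T)\le2\eta(T')$.*

*(c) Suppose a decoder outputs $(\tilde\omega,\tilde{\mathbf y})$ with $T(\tilde\omega,\tilde{\mathbf y})=T$. If the law of its output is within $\epsilon$ of that of $(\omega,\mathbf y)$ for every $f\in\Omega$, then $\eta(T)\le2\epsilon$.*

*Proof.* (a) For $\delta$, compose a decision rule with a decoder. For $\eta$, note that the two posterior gains of any action differ by at most the distance between the posteriors.

(b) The first claim is immediate. Since $\pi(\cdot\mid T)=\mathbb E[\pi(\cdot\mid\omega,\mathbf y)\mid T]$, convexity gives $\mathbb E\,\mathrm{TV}(\pi(\cdot\mid T),\pi(\cdot\mid T'))\le\eta(T')$. The triangle inequality finishes the proof.

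(c) The joint laws of $f$ with the true data and with the synthetic data are within $\epsilon$. Under the second law, the conditional law of $f$ given the data is $\pi(\cdot\mid T)$. Replacing its data marginal by the true one costs at most another $\epsilon$. The resulting law and the true joint law have the same data marginal, so their distance is the expected distance between the posteriors. ∎

**Lemma 3 (Empirical source condition).** *Let $f\in\Omega$ and $\lambda>0$, with $\lambda\ge1/n$ if $s>1$. Then*
$$\mathbf f=(\mathbf K+\lambda)^{s/2}w+\mathbf K^{1/2}w',\qquad\mathbb E\|w\|^2\lesssim1,\qquad\mathbb E\|w'\|^2\lesssim\mathbf 1_{s>2}/n.$$

*Proof.* Put $M=\mathbf K+\lambda$. For $h\in L^2_{\rho_{\mathcal X}}$, let $\mathbf h=n^{-1/2}(h(x_i))_i$ and $\Delta_h=L_Kh-S_n^*\mathbf h\in\mathcal H$. This is a centered i.i.d. average, so
$$S_nL_Kh=\mathbf K\mathbf h+S_n\Delta_h,\qquad\mathbb E\|\Delta_h\|_{\mathcal H}^2\le\kappa^2\|h\|_\rho^2/n. \tag{5}$$

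First let $s\le2$. Take $\ell=1$ if $s\le1$, and $\ell=2$ otherwise. Then
$$\mathbb E\|M^{-\ell/2}S_nL_K^{\ell/2}h\|^2\le C\|h\|_\rho^2.$$
For $\ell=1$, this follows from $\|M^{-1/2}S_n\|\le1$. For $\ell=2$, it follows from (5) and $\|M^{-1}S_n\|\le\lambda^{-1/2}\le\sqrt n$. This settles $s=\ell$.

For $s<\ell$ and $t>0$, use
$$t\langle\mathbf f,(M^\ell+t)^{-1}\mathbf f\rangle=\min_v\big\{\|\mathbf f-v\|^2+t\|M^{-\ell/2}v\|^2\big\}.$$
Insert $v=S_nL_K^{\ell/2}h$, take expectations, and minimize over $h$. This gives
$$\mathbb E\langle\mathbf f,(M^\ell+t)^{-1}\mathbf f\rangle\le C\langle f,(L_K^\ell+t)^{-1}f\rangle_\rho.$$
Integrating against $t^{-s/\ell}\,dt$ yields $\mathbb E\|M^{-s/2}\mathbf f\|^2\le CR^2$.

For $s>2$, write $f=L_Kh$, where $h$ has source index $s-2$. By induction, $\mathbf h=M^{s/2-1}w_0+\mathbf K^{1/2}w_0'$. Also $S_n\Delta_h=\mathbf K^{1/2}v$ for some $v$ with $\|v\|\le\|\Delta_h\|_{\mathcal H}$. By (5), we may take $w=\mathbf KM^{-1}w_0$ and $w'=\mathbf Kw_0'+v$. ∎

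### II. Proofs of the Upper Bounds

**Proof of Lemma 1.** Put $a=\|(I-\Pi)H^{1/2}\|^2$ and $B=(H\Pi H)^{1/2}$. Since $0\preceq H(I-\Pi)H\preceq aH$,
$$H^2-aH\preceq B^2\preceq H^2.$$
Operator monotonicity of the square root gives $B\preceq H$. Moreover,
$$(B+a/2)^2\succeq B^2+a^2/4\succeq(H-a/2)^2.$$
Taking square roots gives $B+a/2\succeq|H-a/2|\succeq H-a/2$. Hence $0\preceq H-B\preceq aI$. Finally, $(I-U\Pi)H=H-B$. ∎

**Proof of Theorem 2.** For $\delta$, let $p=4q$ and take $U$ from Lemma 1 with $H=\mathbf K^{2q}$. For $\eta$, let $p=2q$ and $U=I$. Put $E=I-U\Pi$. In both cases, on an event of probability at least $1-\zeta$,
$$\|E\mathbf K^{p/2}\|\le\lambda^{p/2}\qquad\text{and}\qquad\|E\|\le2.$$
We work on this event. Splitting a vector $v$ at the eigenvalue $\lambda$ of $\mathbf K$ gives
$$\|Ev\|\le3\|\psi(\mathbf K)v\|,\qquad\psi(t)=1\wedge(\lambda/t)^{p/2}. \tag{6}$$

*The decoder.* For $s>p$, we correct the mean on the leading eigenvectors at the price of a small change of covariance. Treating two frequency ranges differently in this way goes back to Brown et al. (2002) and Reiß (2008).

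Let $\nu=2\lambda_n$ if $s>p$, and $\nu=\infty$ otherwise. Let the columns of $V$ be the orthonormal eigenvectors of $\mathbf K$ with eigenvalue at least $\nu$. By (3) with $k=\lceil d_n\rceil$, their number $D_V$ satisfies
$$\mathbb ED_V\le k/4+k\,\mathbb Et_k/\nu\lesssim d_n.$$
Since $\|EV\|\le(\lambda/\nu)^{p/2}\le1/2$, we can define
$$F=EV(I-V^\top EV)^{-1}V^\top,\qquad\|F\|\le2(\lambda/\nu)^{p/2}\le1.$$
Set $F=0$ if $V$ is empty or $\|EV\|>1/2$. The decoder keeps $\omega$ and outputs
$$\tilde{\mathbf y}=(I+F)U\big(\Pi\mathbf y+(I-\Pi)\boldsymbol\varepsilon'\big).$$
Given $\omega$, this is Gaussian with mean $(I+F)(I-E)\mathbf f$ and covariance $\frac{\sigma^2}n(I+F)(I+F)^\top$.

*The covariance.* We have
$$\|(I+F)(I+F)^\top-I\|_F\le3\|F\|_F\le6\sqrt{D_V}\,(\lambda/\nu)^{p/2}.$$
The expectation of the right side is at most $C\mathcal E_p(\lambda)$.

*The mean.* Direct multiplication gives $(I+F)(I-E)V=V$. For $r=(I-VV^\top)\mathbf f$ we have $Fr=0$. The error in the mean is therefore $-(I+F)Er$, whose norm is at most $6\|\psi(\mathbf K)r\|$ by (6). For $0\le t<\nu$,
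$$\psi(t)(t+\lambda)^{s/2}\lesssim\lambda_n^{s/2}(\lambda/\lambda_n)^{(s\wedge p)/2}=\mathcal E_p(\lambda)/\sqrt n,\qquad\psi(t)\sqrt t\le\sqrt\lambda.$$
Lemma 3 now gives
$$\sqrt n\,\mathbb E\|\psi(\mathbf K)r\|\lesssim\mathcal E_p(\lambda)+\mathbf 1_{s>2}\sqrt\lambda.$$

By (F1), the laws of $(\omega,\tilde{\mathbf y})$ and $(\omega,\mathbf y)$ are within $\zeta+C(\mathcal E_p(\lambda)+\mathbf 1_{s>2}\sqrt\lambda)$. This proves the bound on $\delta$. When $U=I$, we have $\Pi F=0$ and hence $\Pi\tilde{\mathbf y}=\Pi\mathbf y$. Lemma 2(c) then gives the bound on $\eta$. ∎

**Proof of Theorem 3.** Put $B=PC_nP$ and $\tau=(P,B)$. Let $Q$ be the spectral projection of $B$ on $[\lambda,\infty)$, and take inverses of $B$ on $\operatorname{Ran}Q$. The map $O_\omega=S_nB^{-1/2}Q$ is an isometry from $\operatorname{Ran}Q$ into $\mathbb R^n$. Let $\Pi'=O_\omega O_\omega^*$. If $\mathcal A_P^2\le\lambda$, then
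$$\|(I-\Pi')\mathbf K\|\le\|S_n(I-Q)S_n^*\|\le\mathcal A_P^2+\|(P-Q)B(P-Q)\|\le2\lambda. \tag{7}$$
The vector $z=O_\omega^*\mathbf y=B^{-1/2}QS_n^*\mathbf y$ is a function of $Z_P$. Given $\omega$, it is Gaussian on $\operatorname{Ran}Q$, with mean $a(\omega)=O_\omega^*\mathbf f$ and covariance $\frac{\sigma^2}nI$.

*Resampling the inputs.* Draw $\omega'$ afresh from the conditional law of $\omega$ given $\tau$. This law does not depend on $f$, and $\omega'$ has the same distribution as $\omega$. Condition on $(\omega,\omega')$ and use (F1) to change the mean of $z$ from $a(\omega)$ to $a(\omega')$. For any function $\bar a(\tau)$, which may depend on $f$, we obtain
$$\mathrm{TV}\big(\mathrm{law}(\omega',z),\mathrm{law}(\omega,z)\big)\le2\,\mathbb E\Big[1\wedge\frac{\sqrt n}\sigma\|a(\omega)-\bar a(\tau)\|\Big]. \tag{8}$$

*The case $s\le1$.* Let $f_\lambda=\sum_{\mu_j\ge\lambda}\langle f,e_j\rangle_\rho e_j$, and take $\bar a=B^{1/2}Qf_\lambda=O_\omega^*S_nPf_\lambda$. On $\{\mathcal A_P^2\le\lambda\}$,
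$$\|a-\bar a\|\le\|\mathbf f-S_nf_\lambda\|+\sqrt\lambda\,\|f_\lambda\|_{\mathcal H}.$$
The right side has expectation at most $2R\lambda^{s/2}$.

*The case $s>1$.* Take $\bar a=B^{1/2}Qf+B^{-1/2}QC_K(I-P)f$. Then
$$a-\bar a=B^{-1/2}Q(C_n-C_K)(I-P)f.$$
Put $C_\lambda=C_K+\lambda$. By (F2), with probability at least $1-n^{-s}$,
$$\Delta:=\|C_\lambda^{-1/2}(C_n-C_K)C_\lambda^{-1/2}\|\le C\sqrt{\log n/(n\lambda)}\le1/2.$$
In that case $C_\lambda\preceq2(C_n+\lambda)$. If also $\mathcal A_P^2\le\lambda$, it follows that
$$\|B^{-1/2}QC_\lambda^{1/2}\|\le2,\qquad\|C_\lambda^{1/2}(I-P)\|\le2\sqrt\lambda.$$
Write $f=C_K^{(s-1)/2}v$ with $\|v\|_{\mathcal H}\le R$. The Cordes inequality $\|X^\theta Y^\theta\|\le\|XY\|^\theta$, valid for $X,Y\succeq0$ and $0<\theta\le1$, gives $\|(I-P)f\|_{\mathcal H}\lesssim\lambda^{((s\wedge2)-1)/2}$. Hence $\|a-\bar a\|\lesssim\Delta\,\lambda^{(s\wedge2)/2}$.

Since $\sqrt n\lambda^{s/2}\le\mathcal E_p(\lambda)$, in both cases (8) is at most
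$$2\zeta+C\big(\mathcal E_p(\lambda)+\mathbf 1_{s>2}\sqrt{\lambda\log n}\big),\qquad p\in\{2,4\}.$$

*Regenerating the labels.* By (8), the pair $(\omega',O_{\omega'}z)$ is this close in law to $T_{\Pi'}$. Apply to it the decoder of Theorem 2 with $q=1$ and level $2\lambda$, as (7) permits. This bounds $\delta(Z_P)$. The version with $U=I$ preserves $(\tau,z)$, so Lemma 2(c) and (b) bound $\eta(Z_P)$. ∎

### III. Proofs of the Lower Bounds

As in Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018), we bound deficiencies from below by comparing Bayes gains. Put $\xi=\sqrt n\,\mathbf y/\sigma$.

**Proof of Theorem 1.** Fix $\omega$ and let $f=0$, so that $\xi$ is standard Gaussian. We first show that
$$\mathbb E\big\|\mathbb E[\xi\mid T]\big\|^2\le5m. \tag{9}$$
For bits alone, this is a Fisher information bound of the kind proved by Barnes et al. (2020).

We have the orthogonal decomposition
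$$\|\mathbb E[\xi\mid T]\|^2=\|\Pi_\iota\xi\|^2+\|\mathbb E[(I-\Pi_\iota)\xi\mid T]\|^2.$$
For the first term, Jensen's inequality gives
$$\exp\big(\tfrac14\mathbb E\|\Pi_\iota\xi\|^2\big)\le\sum_i\mathbb E\exp\big(\tfrac14\|\Pi_i\xi\|^2\big)\le2^{b+k/2}.$$
For the second, let $p_i=\mathbb P(\iota=i\mid\Pi_i\xi)$. Given $T$ with $\iota=i$, the vector $(I-\Pi_i)\xi$ is a standard Gaussian on $\ker\Pi_i$ conditioned on an event of probability $p_i$. By Jensen's inequality, its mean $v$ satisfies $e^{\|v\|^2}\le e^{\|v\|^2/2}/p_i$. The second term therefore has expectation at most
$$2\sum_i\mathbb E[p_i\log(1/p_i)]\le2b\log2,$$
by concavity and $\sum_i\mathbb Ep_i=1$. The total is at most $(6b+2k)\log2\le5m$, proving (9).

Now set $J=120m$ and $t=\min\{1/20,\ R\sqrt n\mu_J^{s/2}/\sigma\}$. For $j\le J$, the function $f_j=\sigma te_j/\sqrt n$ belongs to $\Omega$. Its likelihood ratio against $0$, given $\omega$, is
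$$\Lambda_j=\exp\big(t\langle\varphi_j,\xi\rangle-u_j/2\big),\qquad u_j=t^2\|\varphi_j\|^2.$$
On the event (4), $u_j\le3t^2/2$ and
$$\mathbb E\big(\Lambda_j-1-t\langle\varphi_j,\xi\rangle\big)^2=e^{u_j}-1-u_j\le u_j^2.$$
Consequently, by (9) and the Cauchy–Schwarz inequality,
$$\mathbb E|\Lambda_j-1|\ge0.56\,t-\tfrac32t^2,$$
$$\frac1J\sum_{j\le J}\mathbb E\big|\mathbb E[\Lambda_j-1\mid T]\big|\le t\sqrt{\frac{15m}{2J}}+\tfrac32t^2=\frac t4+\tfrac32t^2.$$
These expected absolute values are twice the total variation distances between the hypotheses $0$ and $f_j$, for the sample and for $T$. Their difference, averaged over $j$, is at least $t/7$ on (4), and it is always nonnegative.

After averaging over $\omega$, there is a fixed $j$ for which the optimal probability of identifying $0$ versus $f_j$, with equal prior weights, drops by at least $ct$. Lemma 2(a) completes the proof. ∎

For the next lemma, fix an even integer $D\asymp d_n$ with $D\le d_n$ and $4D\sigma^2\le nR^2\mu_D^s$.

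**Lemma 4.** *Suppose Assumptions 1–3 hold with $s>2$, and let $\Pi=\Pi(\omega)$. If $\|(I-\Pi)\Phi_D\|_F^2\ge\ell$ with probability at least $3/4$, then*
$$\delta(T_\Pi)\ge c\Big(1\wedge\frac{\ell}{\sqrt D}\Big)-Ce^{-D/2},\qquad\eta(T_\Pi)\ge c\big(1\wedge\sqrt\ell\big)-Ce^{-D/2}.$$

*Proof.* Take the prior $f=\sigma n^{-1/2}\sum_{j\le D}\vartheta_je_j$ with $\vartheta\sim N(0,I_D)$. We have $f\in\Omega$ unless $\|\vartheta\|^2>4D$, which has probability at most $e^{-D/2}$. Conditioning on $\Omega$ changes the joint law by at most this amount. It therefore changes Bayes gains and expected posterior distances by at most $Ce^{-D/2}$, and we may use the Gaussian prior.

Put $W=W_D$ and $L=\Phi_D^\top(I-\Pi)\Phi_D$. The full and sketched posteriors are $N(\hat\vartheta,\Sigma)$ and $N(\hat\vartheta',\Sigma')$, where
$$\Sigma=(I+W)^{-1},\qquad\Sigma'=(I+W-L)^{-1}\succeq\Sigma+\Sigma L\Sigma.$$
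Since $\sum_{j\le D}e_j^2\le\kappa^2/\mu_D$, we have $\mathbb E\|W-I\|_F^2\le\kappa^2D/(n\mu_D)\to0$. Thus, with probability at least $1/2$, both $\|W-I\|_F\le1$ and $\operatorname{Tr}L\ge\ell$. On this event,
$$\operatorname{Tr}(\Sigma'-\Sigma)\ge\ell/9,\qquad|\operatorname{Tr}\Sigma-D/2|\le\sqrt D/2. \tag{10}$$

*Posterior loss.* Given $\omega$, the difference $\hat\vartheta-\hat\vartheta'$ has law $N(0,\Sigma'-\Sigma)$. By (F5) and (10), its norm is at least $c\sqrt\ell$ with probability at least $1/12$. The half-space $\{\vartheta:\langle\vartheta-\hat\vartheta',\hat\vartheta-\hat\vartheta'\rangle>0\}$ has sketched posterior probability $1/2$. Since $\Sigma\preceq I$, its full posterior probability is at least $1/2+c(1\wedge\|\hat\vartheta-\hat\vartheta'\|)$. This proves the bound on $\eta$.

*Deficiency.* Give an action $a\in\mathbb R^D$ the gain
$$h\Big(\frac{\|\vartheta-a\|^2-D/2}{\sqrt D}\Big),\qquad h(u)=\frac1{1+e^u}.$$
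By Anderson's inequality, the posterior mean is optimal in both experiments. Given $\omega$, the optimal gains are therefore $\mathbb Eh(X)$ and $\mathbb Eh(X+Y)$, where $g\sim N(0,I_D)$ and
$$X=\frac{g^\top\Sigma g-D/2}{\sqrt D},\qquad Y=\frac{g^\top(\Sigma'-\Sigma)g}{\sqrt D}\ge0.$$
Their difference is nonnegative for every $\omega$. On (10), $\mathbb EX^2\le9/4$, so $\mathbb P(|X|>8)<1/24$. By (F5), the event $\{|X|\le8,\ Y\ge\ell/(18\sqrt D)\}$ has probability at least $1/24$. On it, $h(X)-h(X+Y)\ge c(1\wedge\ell/\sqrt D)$. Apply Lemma 2(a). ∎

### IV. Proofs for Specific Random Projections

**Proof of Theorem 4.**

*Upper bounds.* For $a\ge1/2$, let $\Pi_a$ project onto $\operatorname{Ran}(\mathbf K^a\mathbf G^\top)$. By (3), $\sum_{j>\lfloor m/2\rfloor}\hat\mu_j^{2a}\le(4t_m)^{2a-1}mt_m$. Hence (F3) gives
$$\|(I-\Pi_a)\mathbf K^a\|\le Ct_m^a\quad\text{with probability at least }1-Ce^{-m/2}. \tag{11}$$
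In the first inequality of (3), with $k=m$, the $n$ independent summands have mean $O(m^{1-\beta})$. They are bounded by $Cm^{-\beta(1-\alpha)}$, because $\sum_{j\ge J}\mu_je_j^2\le2\mu_J\mathcal N_\infty(\mu_J)$. For $m\le\bar m$, Chernoff's inequality therefore gives $t_m\lesssim m^{-\beta}$ with probability at least $1-e^{-c\log^2n}$.

Take $\lambda=C_1m^{-\beta}$ with $C_1\ge1$ large. If $\lambda>\lambda_n$, then $r_{2q}(m)=r_{4q}(m)=1$ and there is nothing to prove. Otherwise $m\ge d_n$, and Theorem 2 applies with $\zeta$ smaller than every fixed negative power of $n$.

*Lower bounds.* Let $p\in\{2q,4q\}$. Theorem 1 gives the claim if $s\le p$ or $m\le d_n$. Assume now that $s>p$ and $m>d_n$. By Lemma 4, it suffices to prove
$$\|(I-\Pi)\Phi_D\|_F^2\gtrsim D(D/m)^{2q\beta}\quad\text{with probability at least }3/4. \tag{12}$$
Indeed, the exponential terms in that lemma are negligible against any power of $n$.

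Let $J=10m$. By (3), (4) and Markov's inequality, with probability at least $0.9$ the inputs satisfy (4) and $\hat\mu_{D/2+1}\le CD^{-\beta}$. Fix such inputs. Let $v_j$ be the ordered eigenvectors of $\mathbf K$, and put
$$\mathcal V=\operatorname{Ran}\Phi_D,\qquad\mathcal V_1=\mathcal V\cap\{v_1,\dots,v_{D/2}\}^\perp,\qquad\mathcal V_2=\mathcal V^\perp\cap\operatorname{span}\{v_1,\dots,v_J\}.$$
Then $D/2\le\dim\mathcal V_1\le m$ and $\dim\mathbf K^q\mathcal V_2\ge9m$.

By (F4), with probability at least $1-2e^{-m/2}$, the restriction of $\mathbf G$ to $\mathbf K^q\mathcal V_1$ has norm at most $3\sqrt m$, and its restriction to $\mathbf K^q\mathcal V_2$ has a right inverse of norm at most $m^{-1/2}$. So there is a linear map $\Gamma:\mathcal V_1\to\mathcal V_2$ such that
$$\mathbf G\mathbf K^q(w+\Gamma w)=0\ \text{ for all }w\in\mathcal V_1,\qquad\|\Gamma\|\le3\Big(\frac{\hat\mu_{D/2+1}}{\hat\mu_J}\Big)^q\lesssim\Big(\frac mD\Big)^{q\beta}.$$
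The graph of $\Gamma$ lies in $\ker\Pi$ and has dimension at least $D/2$. Let $\Pi_{\mathcal V}$ project onto $\mathcal V$. Every unit vector $v$ in the graph satisfies $\|\Pi_{\mathcal V}v\|^2\ge(1+\|\Gamma\|^2)^{-1}$. Since $\Phi_D\Phi_D^\top\succeq\frac12\Pi_{\mathcal V}$,
$$\|(I-\Pi)\Phi_D\|_F^2\ge\tfrac12\operatorname{Tr}\big[(I-\Pi)\Pi_{\mathcal V}\big]\ge\frac{D}{4(1+\|\Gamma\|^2)}.$$
This proves (12). ∎

**Proof of Corollary 1.** Since $s>\alpha$, we have $m_p\ll\bar m$; this remains true with $\alpha=1$ when $s>1$. Necessity in (1) follows from Theorem 4 along any subsequence on which $m/m_p$ is bounded. Lemma 2(b) transfers it to $Z_P$.

For sufficiency, we find $\lambda\ll m_p^{-\beta}$ such that $\zeta\to0$ in Theorem 2 or 3. When $s>1$, we may enlarge $\lambda$ to at least $(\log^2n)/n$, because $m_p^\beta\le n^{1/(s\wedge p)}$. All terms in those theorems then vanish.

*Gaussian sketches.* Choose $m^{-\beta}\ll\lambda\ll m_p^{-\beta}$, and use (3), (11) and Markov's inequality. For $Z_P$, the polar decomposition of $S_n^*$ gives $\mathcal A_P=\|(I-\Pi_{1/2})\mathbf K^{1/2}\|$, so the same argument applies.

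*ALS Nyström.* Condition on the inputs, and let $p_i$ be the sampling probabilities. The sampled vectors $K_{x_i}/\sqrt{np_i}$ have second moment $C_n$ and satisfy (F2) with $b=1\vee C\sum_il_i$. By concavity, $\mathbb E\sum_il_i\le\mathcal N(\lambda)\ll m/\log n$. Hence $C_n+\lambda\preceq2(\hat\Sigma+\lambda)$ with probability tending to one. Since $(I-P)\hat\Sigma=0$, this gives $\mathcal A_P^2\le2\lambda$.

*Plain Nyström.* Choose $(m/\log n)^{-1/\alpha}\ll\lambda\ll m_p^{-\beta}$. The landmarks are i.i.d. from $\rho_{\mathcal X}$. Applying (F2) to them and to all inputs gives, with probability tending to one,
$$C_n+\lambda\preceq\tfrac32(C_K+\lambda)\preceq3(\hat\Sigma+\lambda).$$
Thus $\mathcal A_P^2\le3\lambda$. ∎

**Proof of Proposition 1.** Here $e_j(x)=\sqrt2\sin((j-\frac12)\pi x)$, and Assumption 4 follows from $\mathcal N_\infty\le2\mathcal N$. As before, it suffices to prove (12) with $q=1$ and $\beta=2$, for $s>2$ and $m>d_n$.

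Let $\mathbf e(x)=(e_j(x))_{j\le D}$. Pair consecutive indices and use $\sin^2a+\sin^2(a+\pi x)\ge1-|\cos\pi x|$. This gives $\|\mathbf e''(x)\|\ge cD^{5/2}$ on $[1/4,3/4]$. Also $\|\mathbf e'''(x)\|\le CD^{7/2}$.

Divide $[1/4,3/4]$ into $C_2m$ cells of length $h$, where $C_2$ is a large integer. On each cell there is a unit vector $v$ with $\langle v,\mathbf e''\rangle\ge cD^{5/2}$ throughout. With probability $1-o(1)$, every fifth of every cell contains at least $nh/10$ inputs. At least half of the cells have no landmark in their interior, and every function in $\operatorname{Ran}P$ is affine on these cells.

In such a cell, take one input from each of the first, third and last fifths. The second divided difference of $\langle v,\mathbf e\rangle$ shows that any affine approximation to $\mathbf e$ has total squared error at least $ch^4D^5$ at these three inputs. Summing over disjoint triples and over cells gives
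$$\|(I-\Pi)\Phi_D\|_F^2\gtrsim n^{-1}\cdot m\cdot nh\cdot h^4D^5\asymp D(D/m)^4. \qquad ∎$$

**Proof of Proposition 2.** Let $\mathcal X=\mathbb N$, $\rho_{\mathcal X}(\{j\})=p_j\propto j^{-\alpha\beta}$, and $K(i,j)=\mathbf 1_{i=j}\,j^{-\beta}/p_j$. The kernel is bounded, $\mu_j=j^{-\beta}$, and $e_j=p_j^{-1/2}\mathbf 1_{\{j\}}$. Moreover,
$$\mathcal N_\infty(\lambda)\le\sup_j(\mu_j/\lambda)^\alpha/p_j\lesssim\lambda^{-\alpha}.$$
Take the first $j$ with $p_j\le1/(2m)$. Then $p_j\asymp1/m$ and $\mu_j\asymp m^{-1/\alpha}$.

With probability at least $1/2$, no landmark equals $j$, and then $\Pi\varphi_j=0$. Independently, the number of remaining inputs equal to $j$ is binomial with mean at least $np_j/2\gtrsim1$. By the Paley–Zygmund inequality, it is at least $np_j/4$ with probability at least $c$, and then $\|\varphi_j\|\ge1/2$.

Test $0$ against $\sigma te_j/\sqrt n$, where $t=1\wedge R\sqrt n\mu_j^{s/2}/\sigma$. When both events occur, the sketch succeeds with probability $1/2$, while the sample succeeds with probability at least $1/2+ct$. For all other $\omega$, the sample does at least as well as the sketch. Lemma 2(a) gives the claim. ∎

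## References

Alaoui, A., Mahoney, M.W., 2015. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS* 28.

Barnes, L.P., Han, Y., Özgür, A., 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Blanchard, G., Mücke, N., 2018. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18.

Brown, L.D., Cai, T.T., Low, M.G., Zhang, C.-H., 2002. Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* 30.

Brown, L.D., Zhang, C.-H., 1998. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26.

Burt, D.R., Rasmussen, C.E., van der Wilk, M., 2020. Convergence of sparse variational inference in Gaussian processes regression. *J. Mach. Learn. Res.* 21.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

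Fischer, S., Steinwart, I., 2020. Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* 21.

Halko, N., Martinsson, P.-G., Tropp, J.A., 2011. Finding structure with randomness. *SIAM Rev.* 53.

Hayashi, M., Tan, V.Y.F., 2018. Minimum rates of approximate sufficient statistics. *IEEE Trans. Inform. Theory* 64.

Le Cam, L., 1964. Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.

Le Cam, L., 1974. On the information contained in additional observations. *Ann. Statist.* 2.

Lin, J., Cevher, V., 2020. Convergences of regularized algorithms and stochastic gradient methods with random projections. *J. Mach. Learn. Res.* 21.

Liu, M., Shang, Z., Cheng, G., 2019. Sharp theoretical analysis for nonparametric testing under random projection. *COLT*.

Minsker, S., 2017. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.

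Ray, K., Schmidt-Hieber, J., 2018. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* 1.

Reiß, M., 2008. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* 36.

Rudi, A., Camoriano, R., Rosasco, L., 2015. Less is more: Nyström computational regularization. *NeurIPS* 28.

Tropp, J.A., 2015. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Wang, C., Wang, Y., 2026. Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948.

Yang, Y., Pilanci, M., Wainwright, M.J., 2017. Randomized sketches for kernels: fast and optimal nonparametric regression. *Ann. Statist.* 45.
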